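# NORM-SYNC: A Divisibility Law and a Free Repair for Desynced Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

DES-LOC averages Adam's parameters, first moment and second moment with separate periods $K_x,K_u,K_v$. Its convergence theorem for Adam is unchanged when $K_u$ and $K_v$ are swapped. We show that this swap can decide whether the method keeps Adam's stability. Let $\lambda$ be the constant in Adam's denominator. As $\lambda\to0$, the worst-case number of steps needed for a fixed accuracy stays **bounded if $K_v$ divides $K_u$**, and is of **exact order $1/\lambda$ otherwise**. The upper bounds cover non-convex losses and heterogeneous data. The lower bound already holds for a convex loss and IID workers. The recommended schedule $K_u=3K_x$, $K_v=6K_x$ is on the slow side. We also give NORM-SYNC, a one-line change that makes convergence uniform in $\lambda$ for all periods, at no extra communication.

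## 1 Introduction

Adam [1] divides an average of gradients by the root of an average of their squares. Every gradient in the numerator also enters the denominator, so the step is bounded however small the stability constant $\lambda$ is. This is what makes a value such as $\lambda=10^{-8}$ usable.

Local Adam [2] averages both moments across workers at the same steps. DES-LOC, due to Iacob et al. [3], saves communication by giving each state its own period. Reasoning from the half-life of each state, its authors synchronize the second moment least often. Their Adam theorem sees the periods only through their least common multiple, and in its full form it degrades as $1/\lambda$.

Neither argument considers how the two moments interact. A worker that receives a gradient through the first moment may not have received its square through the second. This suggests a question:

> *Which pairs of moment periods give a method that, like Adam, works however small $\lambda$ is?*

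We answer it for all pairs of periods.

> **Contributions:**
> 1. **An exact step bound.** If $K_v\mid K_u$, the averaged model obeys the single-machine bound on Adam's step, with the same sharp constant. Otherwise its step can be of order $1/\lambda$ (Theorem 1).
> 2. **Convergence for arbitrarily small $\lambda$.** If $K_v\mid K_u$, the squared gradient norm decays as $\mathcal O(\sqrt{\log(1/\lambda)/T})$, or as $\mathcal O(T^{-1/4})$ with no dependence on $\lambda$ (Theorem 2). The earlier local-update guarantees we know of are polynomial in $1/\lambda$.
> 3. **A matching converse.** All other periods have complexity $\Theta(1/\lambda)$ (Theorems 3 and 4). On a fixed regression problem, the large steps recur forever (Theorem 6).
> 4. **A free repair.** NORM-SYNC extends both positive results to arbitrary periods.

## 2 Exposed Steps and Normalized Synchronization (NORM-SYNC)

There are $M\ge2$ workers, and $\langle a\rangle=\frac1M\sum_m a^m$ denotes an average over them. Operations on vectors are coordinate-wise. Start from $x_0^m=x_0$ and $u_{-1}^m=v_{-1}^m=0$. At step $t$ of DES-LOC-Adam [3, Algorithm 2], each worker draws a gradient $g_t$ at its own $x_t$, with $\|g_t\|_\infty\le\rho$, and sets

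$$
\begin{aligned}
u_t&=\beta_1u_{t-1}^++(1-\beta_1)g_t, &\qquad v_t&=\beta_2v_{t-1}^++(1-\beta_2)g_t^2,\\
p_t&=u_t/\sqrt{w_t},\quad w_t=v_t+\lambda^2, & x_{t+1}&=x_t^+-\eta_tp_t .
\end{aligned}\tag{1}
$$

Here $u_{t-1}^+=\langle u_{t-1}\rangle$ if $K_u\mid t$, and $u_{t-1}^+=u_{t-1}$ otherwise. The quantities $v_{t-1}^+$ and $x_t^+$ are defined likewise from $K_v$ and $K_x$. We write $w^+=v^++\lambda^2$ and $\bar x_t=\langle x_t\rangle$.

Throughout, $0<\lambda\le\rho$, $0<\beta_1\le\beta_2<1$ and $\beta_2\ge\frac12$. Put

$$
\alpha=1-\beta_1,\qquad \delta=1-\beta_2,\qquad \gamma=\frac{\beta_1}{\sqrt{\beta_2}},\qquad \Gamma=\frac{\alpha}{\sqrt{\delta(1-\gamma^2)}} .
$$

Since $\beta_1\le\gamma\le\sqrt{\beta_1}$, we have $\alpha/2\le1-\gamma\le\alpha$ and $\Gamma\le\delta^{-1/2}$.

Call a step **exposed** if it synchronizes $u$ but not $v$. There are no exposed steps exactly when $K_v\mid K_u$.

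### 2.1 NORM-SYNC Algorithm

NORM-SYNC changes (1) only at exposed steps. There, workers average their previous directions and convert the result back to their own scale:

$$
u_{t-1}^{+,m}=\sqrt{w_{t-1}^m}\,\Big\langle u_{t-1}/\sqrt{w_{t-1}}\Big\rangle .\tag{2}
$$

This is still one all-reduce of one vector. Call a run **safe** if $K_v\mid K_u$ or if it uses (2). Call it **plain** if it follows (1) unchanged.

**Theorem 1 (step bound).**

(a) *In a safe run, $\langle p_t^2\rangle\le\Gamma^2$ in every coordinate, for all gradients, $t$ and $\lambda$. Hence $\|\bar x_{t+1}-\bar x_t\|_\infty\le\eta_t\Gamma$. The constant $\Gamma$ is optimal.*

(b) *At any exposed step $t$ of a plain run, some gradient sequence gives $\langle p_t\rangle\ge\alpha\beta_1\rho/(2M\lambda)$.*

The proof (Appendix B) allows arbitrary synchronization times. Independent coin flips, which [3] uses as a model of periodic synchronization, create exposed steps even when the two probabilities are equal. For this property the two models therefore differ.

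> **Toy Example.** Take an Adam configuration from [3]: $M=4$, $\beta_1=\beta_2=0.95$, $K_u=768$, $K_v=1536$. Let $\lambda=10^{-8}$. Suppose a coordinate gets its first nonzero gradient, of size $10^{-3}$, on one worker at step 767, and none at step 768. The other three workers then move by about $1187\eta$. With the two periods swapped, no gradient sequence can move a coordinate of the averaged model by more than $\eta$ in one step.

## 3 Convergence Guarantees for Safe Runs

The objective is $f=\frac1M\sum_mf_m$ on $\mathbb R^d$.

**Assumption 1 (smoothness and initial gap).** Each $f_m$ is $L$-smooth, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (unbiased, bounded gradients).** Queried at any $x$, worker $m$ uses fresh randomness to return $g$ with $\mathbb E g=\nabla f_m(x)$ and $\|g\|_\infty\le\rho$.

No further similarity between the $f_m$ is assumed. Define

$$
\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2,\qquad H=K_x+\frac2\alpha,\qquad \Lambda_\nu=2+\frac{\log(1+\rho^2/\nu^2)}{\delta T}.
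$$

The symbol $\lesssim$ hides only absolute constants.

**Theorem 2.** *Under Assumptions 1 and 2, every safe run with constant step size $\eta$ satisfies both*

$$
\mathcal E_T\lesssim\frac{\rho\Delta}{\eta T}+d\rho\Lambda_\lambda\Big(L\eta H+\frac{\rho\sqrt{K_v\delta}}{\alpha}\Big)\tag{3}
$$

*and, with $\Lambda_*=2+\log(1+\delta^{-3})/(\delta T)$,*

$$
\mathcal E_T\lesssim\frac{\rho\Delta}{\eta T}+\frac{d\rho\Lambda_*}{\alpha}\Big(\frac{L\eta H}{\delta}+\rho K_v\sqrt{M\delta}\Big).\tag{4}
$$

To read (3), let $A=\log(e+\rho^2/\lambda^2)$ and $T\ge2A/\alpha$. Choosing $\delta=A/T$ and $\eta=\sqrt{\Delta/(dLHT)}$ gives

$$
\mathcal E_T\lesssim\rho\sqrt{\frac{dLH\Delta}{T}}+\frac{d\rho^2}{\alpha}\sqrt{\frac{K_vA}{T}} .
$$

This is the usual $T^{-1/2}$ rate, and $\lambda$ appears only inside a logarithm.

Bound (4) does not contain $\lambda$. With $\delta=T^{-1/2}$ and $\eta=T^{-3/4}$, it gives $\mathcal E_T=\mathcal O(T^{-1/4})$ uniformly over $\lambda\in(0,\rho]$. Neither bound involves $K_u$.

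## 4 Evaluation of Exposed Schedules

We study plain runs with $K_v\nmid K_u$ through three questions.

- **RQ1** Does a large step actually slow convergence?
- **RQ2** What is the exact cost as a function of $\lambda$?
- **RQ3** Do large steps recur on an ordinary learning problem?

### 4.1 One Exposed Step Can Cost $\Omega(1/\lambda)$ Iterations (RQ1)

**Theorem 3.** *Consider a plain run with an exposed step $t_0$, any positive step sizes, and $\beta_2\le1-1/T$. Suppose*

$$
2t_0+2\le T\le\frac{\eta_{t_0}}{\max_{t<T}\eta_t}\cdot\frac{\alpha\beta_1}{20M\lambda}.
$$

*Then $\mathcal E_T\ge1/16$ on some convex problem in two dimensions, with IID workers, that satisfies Assumptions 1 and 2 with $L=\rho=\Delta=1$.*

The condition on $\beta_2$ says that the memory of $v$ is no longer than the run. Some such condition is needed: as $\beta_2\to1$ with $T$ fixed, $v$ becomes negligible beside $\lambda^2$ and the method turns into momentum SGD.

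In the toy configuration with a constant step size, the upper limit on $T$ is $59{,}375$. Warm-up reduces it only by the displayed ratio of step sizes.

### 4.2 Divisibility Determines the Complexity (RQ2)

**Theorem 4.** *Under Assumptions 1 and 2, take a plain run with any periods, $\delta=1/T$ and $\eta=\sqrt{\Delta/(dLHT\Lambda_\lambda)}$. Then*

$$
\mathcal E_T\lesssim\frac{\rho\sqrt{dLH\Delta\Lambda_\lambda}+d\rho^2\Lambda_\lambda}{\sqrt T}+\frac{K_v\rho^2}{\lambda T}\Big(\frac{d\rho}{\alpha}+\sqrt{dMLH\Delta}\Big).
$$

Now fix $M,d\ge2$, $\beta_1$, the periods, $L=\rho=\Delta=1$, and $0<\epsilon<1/16$. Let $T_\epsilon(\lambda)$ be the least $T_0$ such that, for every $T\ge T_0$, some constant $\eta$ and some $\beta_2\le1-1/T$ guarantee $\mathcal E_T\le\epsilon$ on all problems satisfying the assumptions.

**Corollary 5 (divisibility law).** *For DES-LOC-Adam, as $\lambda\to0$,*

$$
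T_\epsilon(\lambda)=\begin{cases}\Theta(1)&\text{if }K_v\mid K_u,\\ \Theta(1/\lambda)&\text{if }K_v\nmid K_u.\end{cases}
$$

*With NORM-SYNC, $T_\epsilon(\lambda)=\Theta(1)$ for all periods.*

*Proof.* The bounded cases follow from (4). If $K_v\nmid K_u$, Theorem 3 with $t_0=K_u$ gives $\Omega(1/\lambda)$. Theorem 4 gives $\mathcal O(1/\lambda+\log^2(1/\lambda))$. ∎

> **Takeaway:** The choices $(K_u,K_v)=(3K_x,6K_x)$, $(4K_x,4K_x)$ and $(6K_x,3K_x)$ use the same bandwidth. The first has complexity $\Theta(1/\lambda)$ and the other two have complexity $\Theta(1)$. The Adam ablation in [3] found perplexity insensitive to this split.

### 4.3 Large Steps Recur on Sparse Regression (RQ3)

Theorem 3 tailors its noise to the hyperparameters. The next problem is fixed in advance. Let $h$ be the Huber loss, with $h(0)=0$ and $h'(r)=\max(-1,\min(r,1))$. Every worker samples the scalar loss $h(a(x-b))$, where $a\sim\mathrm{Bernoulli}(\pi)$, $0<\pi<1$, and $b=\pm1$ is uniform and independent of $a$. Then $f'(x)=\pi h'(x/2)$, so $0$ is the unique minimizer.

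**Theorem 6.** *Take $x_0=0$, a constant step size $\eta$, and $\lambda\le\alpha/(2M)$.*

(a) *In a safe run, $\sup_t|\bar x_t|\le1+\eta\Gamma(\sqrt MK_x+2/\alpha)$ on every sample path.*

(b) *In a plain run with $K_v\nmid K_u$, almost surely*

$$
\limsup_{t\to\infty}|\bar x_t|\ge\frac{\eta\alpha\beta_1}{12M\lambda}.
$$

*Moreover, $\limsup_t\mathbb E|\bar x_t|\ge c\,\eta\lambda^{\vartheta-1}$, where $\vartheta=2M\log(1-\pi)/\log\beta_2$ and $c=c(M,\beta_1,\pi)>0$.*

> **Takeaway:** The failure persists long after initialization. If the feature is rare enough that $(1-\pi)^{2M}>\beta_2$, even the expected distance to the optimum is unbounded as $\lambda\to0$.

## 5 Related Work and Limitations

**Adam with local updates.** Cheng and Glasgow [2] bound $\lambda$ times a preconditioned squared gradient norm, and the theorem in [3] inherits that factor. LoDAdaC [4] obtains linear speedup under bounded gradients, but treats $\lambda$ as a constant and requires $\eta=\mathcal O(\lambda^2)$. MT-DAO [5] keeps independent periods and analyzes momentum SGD. Theorem 3 shows that no analysis covering all periods can avoid a polynomial dependence on $1/\lambda$.

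**Sharing second moments.** Different local preconditioners bias training on heterogeneous data [6, 7], and some methods average second moments while restarting the first [8]. The failure studied here has a different cause and occurs with IID workers.

**Single-machine Adam.** The bounded-step property goes back to [1]. Logarithmic dependence on $\lambda$ is due to Défossez et al. [9], and some analyses allow $\lambda=0$ [10]. We borrow the logarithmic potential and the predictable denominator from [9, 11], and the virtual iterate with coefficient $\beta_1/\sqrt{\beta_2}$ as used in [10]. Outdated second moments are a known source of large updates [12, 13]. Ferbach et al. [14] use sparse gradients to show that an overly long first-moment memory makes updates unbounded, and Theorem 6 uses sparsity in a similar way. Rule (2) is in the spirit of LaProp [15] and ADOPT [16], which normalize before averaging over time.

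**Limitations.** First, the upper bounds assume bounded gradients. They show no speedup in $M$ and carry $K_x$ in the leading term, so for fixed $\lambda$ the bounds of [2, 4] are better in those parameters. Second, Corollary 5 is sharp in $\lambda$ only. Third, the counterexamples rely on coordinates whose gradient vanishes on some workers, and we report no experiments on how often this matters in practice. Finally, we analyze (1), which has no bias correction. The ADOPT variant used in many experiments of [3] is not covered.

## 6 Conclusion

Half-lives alone do not determine a sound schedule for Adam's moments. DES-LOC-Adam converges uniformly in its stability constant exactly when each first-moment synchronization is also a second-moment synchronization. To retain this property, either choose $K_u$ as a multiple of $K_v$ or use (2) at the exposed steps.

# Appendix

## A Convergence Analysis (Theorems 2 and 4)

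Scalar formulas refer to one coordinate. The expectation $\mathbb E_t$ conditions on all samples drawn before step $t$, and *predictable* means determined by those samples. For a sequence of vectors on the workers, write $\|y\|_T^2=\sum_{t=0}^{T-1}\langle\|y_t\|^2\rangle$.

Fix $\nu\in[\lambda,\rho]$, which is used only in the analysis, and put

$$
W_t=\langle v_t\rangle+\nu^2,\qquad G_t=\langle g_t^2\rangle^{1/2},\qquad q_t=\frac{\langle g_t\rangle}{\sqrt{W_t}},\qquad \mu_t=\mathbb E_t\langle g_t\rangle,
$$

$$
\zeta_t=\langle p_t\rangle-\gamma\langle p_{t-1}\rangle-\alpha q_t,\qquad P=\|p\|_T,\qquad Q=dT\Lambda_\nu .
$$

Lemma 8 below gives $\|q\|_T^2\le Q$. Steps 1–3 hold for every run.

**Step 1 (virtual iterates).** Let $\kappa=\alpha/(1-\gamma)\in[1,2]$ and $z_t=\bar x_t-\frac{\eta\gamma}{1-\gamma}\langle p_{t-1}\rangle$. Then $z_0=x_0$. Since $\bar x_{t+1}=\bar x_t-\eta\langle p_t\rangle$,

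$$
z_{t+1}=z_t'-\frac{\eta\kappa}{\alpha}\zeta_t,\qquad\text{where } z_t'=z_t-\eta\kappa q_t .
$$

The difference $x_t-\bar x_t$ is a sum of the terms $-\eta(p_j-\langle p_j\rangle)$ over at most the last $K_x$ steps. Minkowski's inequality gives $\|x-\bar x\|_T\le\eta K_xP$, and hence $\|x-z\|_T\le\eta HP$. Since $\mu_t=\frac1M\sum_m\nabla f_m(x_t^m)$, smoothness yields

$$
\|\mu-\nabla f(\bar x)\|_T\le L\eta HP,\qquad \|\mu-\nabla f(z)\|_T\le L\eta HP.\tag{5}
$$

**Step 2 (descent).** Let $C_t=|f(z_{t+1})-f(z_t')|/(\eta\kappa)$. Apply smoothness between $z_t$ and $z_t'$, sum over $t$, and divide by $\eta\kappa$. By (5),

$$
\sum_t\mu_t\cdot q_t\le\frac\Delta\eta+L\eta HP\sqrt Q+L\eta Q+\sum_tC_t.\tag{6}
$$

Assumption 2 implies $\|\nabla f\|_\infty\le\rho$, so

$$
C_t\le\rho\|\zeta_t\|_1/\alpha.\tag{7}
$$

**Step 3 (predictable denominator).** The quantity $\widetilde W_t=\beta_2\langle v_{t-1}\rangle+\delta\rho^2+\nu^2$ is predictable, and

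$$
0\le\widetilde W_t-W_t\le\delta\rho^2\le\widetilde W_t\le2\rho^2 .
$$

Thus $0\le\widetilde W_t^{1/2}-W_t^{1/2}\le\rho\sqrt\delta$, and

$$
\mu_tq_t=\frac{\mu_t\langle g_t\rangle+\mu_tq_t(\widetilde W_t^{1/2}-W_t^{1/2})}{\widetilde W_t^{1/2}}\ge\frac{\mu_t\langle g_t\rangle-\frac12\mu_t^2-\frac12\delta\rho^2q_t^2}{\widetilde W_t^{1/2}} .
$$

It follows that $\mathbb E_t[\mu_tq_t]\ge\mu_t^2/(3\rho)-\frac12\rho\sqrt\delta\,\mathbb E_tq_t^2$. Also,

$$
\|\nabla f(\bar x_t)\|^2\le\|\mu_t\|^2+2\rho\sqrt d\,\|\mu_t-\nabla f(\bar x_t)\|.
$$

Combining these facts with (5), (6) and $dT\le Q$ gives

$$
\frac{T\mathcal E_T}{\rho}\lesssim\frac\Delta\eta+\rho\sqrt\delta\,Q+L\eta H\sqrt Q\,\big(\sqrt Q+\mathbb EP\big)+\mathbb E\sum_tC_t.\tag{8}
$$

**Step 4a (proof of (3)).** Take $\nu=\lambda$. Lemma 8 gives $P^2\le8Q$. In Lemma 9 we have $\chi_t=0$, so parts (i), (ii) and Cauchy–Schwarz give

$$
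\sum_t\|\zeta_t\|_1\le2P\sqrt{4K_v\delta Q}\lesssim\sqrt{K_v\delta}\,Q.
$$

Substituting into (7) and (8) proves (3).

**Step 4b (proof of (4)).** Take $\nu=\max(\lambda,\rho\delta^{3/2})$, so that $\Lambda_\nu\le\Lambda_*$. Theorem 1 gives $P^2\le dT/\delta$ and $|p_t^m|\le\sqrt{M/\delta}$.

Now $\zeta_t$ need not be small when $v$ is tiny, but we show that its product with $\mu_t$ is small on average. With $a,s_t,\chi_t$ as in Lemma 9, we claim

$$
G_t\chi_t\le\rho s_t+2\rho\delta.\tag{9}
$$

If $\nu=\lambda$, then $\chi_t=0$. If $s_t\ge1$, then $G_t\chi_t\le\rho\le\rho s_t$. In the remaining case $\delta G_t^2\le W_t\le eW_{a-1}$, and therefore

$$
G_t\chi_t\le\sqrt{e/\delta}\;\nu^2/\sqrt{W_{a-1}}\le2\nu/\sqrt\delta=2\rho\delta .
$$

This proves (9).

Since $\chi_t$ is predictable and $|\mu_t|\le\mathbb E_tG_t\le\rho$, (9) implies

$$
\mathbb E\big[|\mu_t|(s_t+\chi_t)\big]\le2\rho\,\mathbb Es_t+2\rho\delta .
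$$

Lemma 9(i), (ii) then gives $\mathbb E\sum_t|\mu_t\cdot\zeta_t|\lesssim\rho K_v\sqrt{M\delta}\,Q$.

In place of (7), use smoothness:

$$
\alpha C_t\le|\mu_t\cdot\zeta_t|+\|\nabla f(z_t')-\mu_t\|\,\|\zeta_t\|+\frac{L\eta}{\alpha}\|\zeta_t\|^2 .
$$

We have $\|\zeta\|_T\le2P+\sqrt Q$, and $\|\nabla f(z')-\mu\|_T\le L\eta(HP+2\sqrt Q)$ by (5). Using $1/\alpha\le H$,

$$
\mathbb E\sum_tC_t\lesssim\frac{\rho K_v\sqrt{M\delta}\,Q+L\eta H(P^2+Q)}{\alpha},
$$

where $P^2$ may be replaced by its bound $dT/\delta$. Since $dT/\delta+Q\le2dT\Lambda_*/\delta$, (8) gives (4). ∎

**Step 4c (proof of Theorem 4).** Take $\nu=\lambda$. Lemma 8, Lemma 9(iii) and the inequality $\langle y^2\rangle^{1/2}\le\sqrt M\langle|y|\rangle$ give

$$
P\le2\sqrt Q+8\sqrt{dM}\,K_v\rho/\lambda .
$$

By (7) and Lemma 9(iii), $\sum_tC_t\le16dK_v\rho^2/(\alpha\lambda)$. The chosen step size satisfies $L\eta H\sqrt Q=\sqrt{LH\Delta}$ and $\Delta/\eta=\sqrt{LH\Delta Q}$. Substituting into (8) finishes the proof. ∎

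### A.1 Key Lemmas

For $w\in(0,\infty)^M$, define a norm on $\mathbb R^M$ by

$$
|u|_w^2=\max\Big\{\Big\langle\frac{u^2}{w}\Big\rangle,\ \frac{\langle u^2\rangle}{\langle w\rangle}\Big\}.
$$

It is nondecreasing in each $|u^m|$ and nonincreasing in each $w^m$. A synchronization can increase either entry, but in a safe run it cannot increase their maximum.

**Lemma 7 (synchronization is non-expansive).** *Averaging $w$ alone, averaging both $u$ and $w$, and rule (2) all satisfy $|u^+|_{w^+}\le|u|_w$ for every $u\in\mathbb R^M$.*

*Proof.* After each operation the two entries coincide. Their common value is, respectively,

$$
\frac{\langle u^2\rangle}{\langle w\rangle},\qquad \frac{\langle u\rangle^2}{\langle w\rangle}\le\frac{\langle u^2\rangle}{\langle w\rangle},\qquad \Big\langle\frac u{\sqrt w}\Big\rangle^2\le\Big\langle\frac{u^2}w\Big\rangle.\qquad∎
$$

**Lemma 8 (energy).** *Let $\ell_t=\log\frac{W_t}{\beta_2W_{t-1}}$. Then $\delta G_t^2/W_t\le\ell_t$ and $\sum_{t<T}\ell_t\le\delta T\Lambda_\nu$, so $\|q\|_T^2\le Q$. If $\nu=\lambda$, safe runs satisfy $P^2\le8Q$ and plain runs satisfy $\|u/\sqrt W\|_T^2\le4Q$.*

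*Proof.* Averaging preserves $\langle v\rangle$, so $W_t\ge\beta_2W_{t-1}+\delta G_t^2$. The first claim follows from $1-r\le-\log r$. The sum of the $\ell_t$ telescopes, and its bound follows from $\nu^2\le W_t\le\nu^2+\rho^2$ and $\log(1/\beta_2)\le2\delta$. Finally, $q_t^2\le G_t^2/W_t$.

Now let $\nu=\lambda$. On each worker, $w_t\ge\beta_2w_{t-1}^++\delta g_t^2$. Concavity gives $\langle\log w^+\rangle\ge\langle\log w\rangle$. Hence

$$
\delta\langle g_t^2/w_t\rangle\le\langle\log w_t\rangle-\langle\log w_{t-1}\rangle+\log(1/\beta_2).
$$

This telescopes in the same way, so $\sum_t|g_t|_{w_t}^2\le2T\Lambda_\lambda$.

In a safe run, Lemma 7 gives $|u_t|_{w_t}\le\gamma|u_{t-1}|_{w_{t-1}}+\alpha|g_t|_{w_t}$. By Young's convolution inequality,

$$
\sum_t\langle p_t^2\rangle\le\sum_t|u_t|_{w_t}^2\le\kappa^2\cdot2T\Lambda_\lambda\le8T\Lambda_\lambda .
$$

In a plain run, averaging does not increase $\langle u^2\rangle$. So $n_t=(\langle u_t^2\rangle/W_t)^{1/2}$ obeys $n_t\le\gamma n_{t-1}+\alpha G_t/\sqrt{W_t}$, which gives $\sum_tn_t^2\le4T\Lambda_\lambda$. Sum over coordinates. ∎

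**Lemma 9 (mismatch).** *Let $a=a(t)$ be the largest multiple of $K_v$ strictly below $t$, with $a(0)=0$. Put $s_t=\sum_{j=a}^t\ell_j$ and $\chi_t=(\nu^2-\lambda^2)/W_{a-1}\in[0,1]$.*

(i) *$\sum_{t<T}s_t\le2K_v\delta T\Lambda_\nu$.*

(ii) *Both of the following hold:*

$$
|\zeta_t|\le\sqrt{2(s_t+\chi_t)}\,\big(\langle p_t^2\rangle^{1/2}+\langle p_{t-1}^2\rangle^{1/2}\big),
$$

$$
|\zeta_t|\le2(s_t+\chi_t)\big(\max_m|p_t^m|+\max_m|p_{t-1}^m|\big).
$$

(iii) *In a plain run with $\nu=\lambda$ and $\delta=1/T$,*

$$
\sum_{t<T}|\zeta_t|\le\frac{16K_v\rho}\lambda,\qquad \sum_{t<T}\big\langle|p_t-u_t/\sqrt{W_t}|\big\rangle\le\frac{8K_v\rho}\lambda .
$$

*Proof.* (i) Each $\ell_j\ge0$ occurs in at most $K_v+1\le2K_v$ of the sums $s_t$.

(ii) Let $c=\langle p_{t-1}\rangle$ on every worker if step $t$ uses (2), and let $c=p_{t-1}$ otherwise. In both cases $\langle c\rangle=\langle p_{t-1}\rangle$ and $\langle u_{t-1}^+\rangle=\langle c\sqrt{w_{t-1}}\rangle$. Averaging the recursion for $u_t$ and dividing by $\sqrt{W_t}$ gives

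$$
\zeta_t=\Big\langle p_t\big(1-\sqrt{w_t/W_t}\big)\Big\rangle-\gamma\Big\langle c\big(1-\sqrt{\beta_2w_{t-1}/W_t}\big)\Big\rangle.\tag{10}
$$

Let $y$ be either $w_t$ or $\beta_2w_{t-1}$. Then $\langle y\rangle\le W_t$. Step $a$ synchronizes $v$, and later averaging preserves a common lower bound. So on every worker

$$
y^m\ge o_t:=\beta_2^{t-a+1}\langle w_{a-1}\rangle=W_te^{-s_t}(1-\chi_t).
$$

Consequently

$$
\langle|W_t-y|\rangle\le(W_t-o_t)+\langle y-o_t\rangle\le2(W_t-o_t)\le2W_t(s_t+\chi_t).
$$

Both $|1-\sqrt r|$ and $(1-\sqrt r)^2$ are at most $|1-r|$. Moreover, $c$ has no larger mean square or maximum modulus than $p_{t-1}$. Applying Cauchy–Schwarz, or Hölder's inequality, to (10) gives the two bounds.

(iii) Here $|u|\le\rho$ and $c=p_{t-1}$. The two terms of (10) are averages of $u_t(y^{-1/2}-W_t^{-1/2})$ and $\beta_1u_{t-1}(y^{-1/2}-W_t^{-1/2})$, for the respective $y$.

Put $D_t=o_t^{-1/2}-W_t^{-1/2}$. We have $y^{-1/2}\le o_t^{-1/2}$, and $\langle y^{-1/2}\rangle\ge W_t^{-1/2}$ by Jensen's inequality. Therefore $\langle|y^{-1/2}-W_t^{-1/2}|\rangle\le2D_t$. It remains to show $\sum_tD_t\le4K_v/\lambda$.

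The positive sequence $b_t=\beta_2^{(t+1)/2}W_t^{-1/2}$ is nonincreasing, with $b_{-1}=1/\lambda$. Since $\beta_2^T=(1-1/T)^T\ge1/4$,

$$
D_t=\beta_2^{-(t+1)/2}(b_{a-1}-b_t)\le2(b_{a-1}-b_t).
$$

On summing over $t$, each decrement of $b$ is counted at most $2K_v$ times. ∎

## B Derivation of the Maximum Step (Theorem 1)

**Step 1 (upper bound).** For $V>0$, Cauchy–Schwarz gives

$$
(\beta_1U+\alpha g)^2\le\Big(\frac{\gamma^2U^2}{V}+\frac{\alpha^2}{\delta}\Big)(\beta_2V+\delta g^2).
$$

Apply this on each worker with $(U,V,g)=(u_{t-1}^+,w_{t-1}^+,g_t)$. Apply it again with $(\langle(u_{t-1}^+)^2\rangle^{1/2},\langle w_{t-1}^+\rangle,G_t)$, using the triangle inequality for $\langle u_t^2\rangle^{1/2}$. These two applications bound the two entries of the norm. By Lemma 7,

$$
|u_t|_{w_t}^2\le\gamma^2|u_{t-1}|_{w_{t-1}}^2+\alpha^2/\delta .
$$

Summing the geometric series gives $\langle p_t^2\rangle\le|u_t|_{w_t}^2\le\Gamma^2$.

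**Step 2 (sharpness).** Give all workers $g_j=\rho(\beta_1/\beta_2)^{t-j}$ for $j\le t$. Synchronization then has no effect, and $p_t\to\Gamma\sqrt{1-\gamma^{2(t+1)}}$ as $\lambda\to0$. Let $t\to\infty$.

**Step 3 (exposed steps).** Let $g_{t-1}^1=\rho$ be the only nonzero gradient. All workers have $u_t=\alpha\beta_1\rho/M$, and $M-1\ge M/2$ of them have $v_t=0$. This proves (b). ∎

## C Analysis of the Hard Instances

### C.1 Proof of Theorem 3

Write $\eta=\max_{t<T}\eta_t$. From $\beta_2^j\le1/(1+j\delta)$ and $\delta\ge1/T$,

$$
\sum_{j=1}^T(1-\beta_2^j)^{-1/2}\le\sum_{j=1}^T\big(1+(j\delta)^{-1/2}\big)\le3T.\tag{11}
$$

**Step 1 (construction).** Write $x=(r,y)$, start at $(0,0)$, and give all workers

$$
f(r,y)=h(r)+\log(1+e^y).
$$

This function is convex and $1$-smooth, with initial gap $\log2$.

The oracle returns the exact $y$-derivative. All workers therefore share one deterministic, strictly decreasing sequence $y_t$, which does not depend on the $r$-coordinate. In the $r$-coordinate the oracle returns:

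- at the point $(0,y_{t_0-1})$, each of $\pm1$ with probability $1/(2M)$, and $0$ otherwise;
- at points with $y<y_{t_0}$, a random sign with mean $h'(r)$;
- elsewhere, $h'(r)$.

Its law depends only on the query point, and it satisfies Assumption 2 with $\rho=1$.

**Step 2 (small step sizes).** Suppose $6\eta T\le1$. While $y\in[-1,0]$, the $y$-derivative lies in $[\frac14,\frac12]$. So the $y$-direction at step $t$ is at most $2(1-\beta_2^{t+1})^{-1/2}$. By (11) and induction, $y_t\ge-1$ for all $t\le T$. Hence $\mathcal E_T\ge1/16$.

**Step 3 (large step sizes).** Suppose $6\eta T>1$. All $r$-states are zero before step $t_0-1$. At that step, exactly one worker draws a nonzero gradient with probability $(1-1/M)^{M-1}\ge1/e$. On this event the motion of $\bar r$ has three parts.

1. At step $t_0$, the other $M-1$ workers have $v=0$ and the same $u=\pm\alpha\beta_1/M$. They move $\bar r$ by at least $\eta_{t_0}\alpha\beta_1/(2M\lambda)\ge10\eta T$.
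2. At steps $t_0-1$ and $t_0$, the remaining worker has $v\ge\delta$ and $v\ge\delta/2$, respectively. It moves $\bar r$ by at most $\eta(1+\sqrt2)\sqrt T/2\le\eta T$.
3. At step $t_0+j$ with $j\ge1$, every worker has $|u|\le1$ and $v\ge1-\beta_2^j$. By (11), these steps move $\bar r$ by at most $3\eta T$ in total.

Thus $|\bar r_t|\ge6\eta T>1$, and so $\|\nabla f(\bar x_t)\|\ge1$, for all $t_0<t<T$. There are at least $T/2$ such indices. Hence $\mathcal E_T\ge1/(2e)>1/16$. ∎

### C.2 Proof of Theorem 6

**Step 1 (confinement of safe runs).** By Theorem 1, $|p_t^m-\langle p_t\rangle|\le\sqrt M\Gamma$. Hence $|x_t^m-\bar x_t|\le R:=\eta K_x\sqrt M\Gamma$.

Suppose $\bar x_t>1+R$, and let $i<t$ be the last time with $\bar x_i\le1+R$. For $i<j<t$, all workers have $x_j^m>1$, so $g_j^m\ge0$.

Let $n_j=\max(-u_j,0)$. For fixed $w$, each synchronization acts on $u$ by a linear map $S$ with nonnegative coefficients. Thus $n_j\le\beta_1Sn_{j-1}$, and Lemma 7 gives $|n_j|_{w_j}\le\gamma|n_{j-1}|_{w_{j-1}}$. Appendix B gives $|n_i|_{w_i}\le\Gamma$. Therefore

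$$
\bar x_t-\bar x_i\le\eta\sum_{j=i}^{t-1}|n_j|_{w_j}\le\frac{\eta\Gamma}{1-\gamma}\le\frac{2\eta\Gamma}\alpha .
$$

The negative side is symmetric. This proves (a).

**Step 2 (one large step).** Let $k$ be the least integer with $\beta_2^k\le\lambda^2$. Then $\beta_1^k\le\alpha/(2M)$. For an exposed $t\ge k$, let $B_t$ be the event that:

- all samples at steps $t-k,\dots,t$ have $a=0$, except that of worker 1 at step $t-1$;
- that sample has $a=1$ and $|x_{t-1}^1-b|\ge1$.

At least one label meets the last condition. So, given the samples before step $t-k$, the probability of $B_t$ is at least

$$
\frac\pi2(1-\pi)^{M(k+1)}\ge\frac\pi2(1-\pi)^{2M}\lambda^\vartheta,\tag{12}
$$

where we used $\beta_2^{k-1}>\lambda^2$.

On $B_t$ we have $|\langle u_{t-1}\rangle|\ge\alpha/M-\beta_1^k\ge\alpha/(2M)$. All workers have $u_t=\beta_1\langle u_{t-1}\rangle$, and all but worker 1 have $v_t\le\beta_2^{k+1}\le\lambda^2$. Hence

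$$
|\bar x_t|+|\bar x_{t+1}|\ge\eta|\langle p_t\rangle|\ge\frac\eta2\cdot\frac{\alpha\beta_1}{2M}\cdot\frac1{\sqrt2\,\lambda}\ge\frac{\eta\alpha\beta_1}{6M\lambda}.\tag{13}
$$

**Step 3 (recurrence).** Every step $K_u(1+jK_v)$, $j\ge0$, is exposed. Choose infinitely many of them with disjoint windows $[t-k,t]$. By (12) and the conditional Borel–Cantelli lemma, infinitely many of the events $B_t$ occur almost surely. Then (13) gives the first claim of (b). Multiplying (12) by (13) gives the second, with $c=\alpha\beta_1\pi(1-\pi)^{2M}/(24M)$. ∎
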